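# A SHORT SOLUTION TO THE CHOW PARAMETERS PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chow showed in 1961 that a Boolean threshold function is determined by its Fourier coefficients of degree at most 1. O'Donnell and Servedio made this effective, proving:

> For each constant $\epsilon>0$, a threshold function on $n$ bits can be reconstructed to within distance $\epsilon$ from approximations to these coefficients, in randomized time $O(n^2\log^2 n)$.

We give a short, self-contained proof. The algorithm is gradient descent on one convex function, and the structural fact behind it follows from Bessel's inequality and Cramer's rule. A separate final section sharpens this fact. The result is a robust form of Chow's Theorem that is optimal up to the constant in the exponent.

**Key words.** Chow Parameters, threshold functions, anticoncentration, convex optimization

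## 1. Introduction.

We study how to recover a threshold function from $n+1$ of its averages.

DEFINITION 1.1. *For $w\in\mathbb R^{n+1}$, the* threshold function *with weights $w$ is the function $f_w(x)=\mathrm{sgn}(w_0+w_1x_1+\cdots+w_nx_n)$ on $\{-1,1\}^n$, where $\mathrm{sgn}(0)=1$.*

DEFINITION 1.2. *The* Chow Vector *of $f:\{-1,1\}^n\to\mathbb R$ is $\chi_f=(\mathbf E[f(x)],\mathbf E[f(x)x_1],\dots,\mathbf E[f(x)x_n])$, where $x$ is uniform. For Boolean $f,g$ we write $\mathrm{dist}(f,g)=\mathbf{Pr}[f(x)\ne g(x)]$.*

By Chow's Theorem [2], no other Boolean function has the same Chow Vector as a threshold function $f$. The approximate Chow Parameters Problem asks, given a vector near $\chi_f$, for the weights of a threshold function near $f$.

**1.1. Background on earlier proofs.** The first solution, due to O'Donnell and Servedio [14], has two parts. One is a robust Chow's Theorem, which says that a function whose Chow Vector is near $\chi_f$ is itself near $f$. It is proved by a case analysis on the "critical index" of the weights, using the Berry–Esseen theorem in one case and a block decomposition in the other. The other part is a search through candidate functions, justified by the analysis of a property tester for halfspaces.

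The simplest solution we know of is that of De, Diakonikolas, Feldman and Servedio [3]. They replaced the search by a boosting-style iteration, and reduced the dependence on $\epsilon$ to $(1/\epsilon)^{O(\log^2(1/\epsilon))}$. Their algorithm still needs a robust Chow's Theorem. One may take this from Sections 3–6 of [14], or use their stronger version, which combines the critical index with an iterative geometric argument of Goldberg [10]. Diakonikolas and Kane [5] extended the latter approach to polynomial threshold functions, with much weaker bounds.

**1.2. Our results.** We prove the main theorem of [14], with the factor $2^{\mathrm{poly}(1/\kappa)}$ in its running time lowered to $\mathrm{poly}(1/\kappa)$. Throughout, $n\ge2$ and $\|\cdot\|$ is the Euclidean norm.

MAIN THEOREM. *There are a randomized algorithm $\mathcal A$ and a function $\kappa(\epsilon)=2^{-O(\log(1/\epsilon)/\epsilon^2)}$ with the following property. Suppose $f$ is a threshold function on $n$ bits, $0<\epsilon<1/2$, $0<\delta<1$, and $\|\alpha-\chi_f\|\le\kappa(\epsilon)$. On input $\alpha,\epsilon,\delta$, the algorithm uses*
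$$\mathrm{poly}(1/\kappa(\epsilon))\cdot n^2\cdot\log n\cdot\log(n/\delta)$$
*bit operations and returns the weights of a threshold function $f^*$. With probability at least $1-\delta$, $\mathrm{dist}(f,f^*)\le\epsilon$.*

The proof is complete at the end of Section 5. Section 6 is a supplement that improves the bounds of [3].

THEOREM 1.3. *The Main Theorem also holds with $\kappa(\epsilon)=\epsilon^{O(\log\log(4/\epsilon))}$.*

**1.3. Our approach.** Adjoin a coordinate $x_0=1$ to $x$ and consider the convex function
$$L(v)=\mathbf E[\max(1,|v\cdot x|)]-\chi_f\cdot v .$$
It depends on $f$ only through $\chi_f$, and yet it is an upper bound on $\mathrm{dist}(f,f_v)$. So we only need to make $L$ small, and no robust Chow's Theorem is required. Up to a factor of 2, $L$ is the expected "double hinge" loss of du Plessis, Niu and Sugiyama [7]. The observation that such losses see the labels through just one mean vector is from Patrini et al. [15].

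**First ingredient: some short vector has small loss.** We show that $L$ is small at a vector whose length is bounded independently of $n$. The proof in [14] normalizes the weights and then works to show that few inputs have small margin. We reverse the order. We scale $w$ so that the $\gamma$-quantile of $|w\cdot x|$ is 1, which makes the margin condition hold by definition. Now $w\cdot x$ is *concentrated*: it lies in $[-1,1]$ with probability at least $\gamma$. One application of Bessel's inequality then bounds both the number of large weights and the total length of the small ones. This replaces the critical index and both of its cases. The few large weights are shrunk with the linear program of [14, Lemma 5.1], which descends from [13].

Diakonikolas and Servedio [6] earlier used Littlewood–Offord inequalities in place of Gaussian approximation, to construct approximators with small integer weights. Diakonikolas, Iakovidis and Ma [4, Lemma 2.4] recently obtained a statement similar to our first ingredient, but as a consequence of the results of [3].

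**Second ingredient: gradient descent competes with every short vector.** This is the standard analysis of subgradient descent (see e.g. [19]), with inexact gradients. As in [3], each step adds to the weights a multiple of the difference between the target Chow Vector and the current one.

## 2. Preliminaries.

**2.1. Conventions and tools.** Fix $f=f_w$. Increasing $w_0$ slightly, we may assume that its affine form never vanishes on the cube. From now on $x=(x_0,\dots,x_n)$ is uniform on $\{-1,1\}^{n+1}$, and we extend $f$ to the odd function $f(x)=\mathrm{sgn}(w\cdot x)$. For any $g$ on this larger cube put $\chi_g=\mathbf E[g(x)x]$. Since $f(x)x$ is unchanged by $x\mapsto-x$, its distribution is the same as when $x_0$ is fixed to 1. In particular $\chi_f$ keeps its meaning.

The coordinates of $x$ are orthonormal, so $\mathbf E[(v\cdot x)^2]=\|v\|^2$, and we have *Bessel's inequality* $\|\chi_g\|^2\le\mathbf E[g^2]$. We also use *Hoeffding's bound* [12]: a sum of independent variables $X_j\in[-a_j,a_j]$ differs from its mean by more than $s$ with probability at most $2\exp(-s^2/(2\sum a_j^2))$. We write $[s]_C$ for the point of $[-C,C]$ nearest to $s$.

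**2.2. The loss.** Define
$$\ell(s)=\max(1,|s|)-s=\begin{cases}0&\text{if } s\ge1,\\ 1-s&\text{if } |s|\le1,\\ 2|s|&\text{if } s\le-1,\end{cases}$$
and note that $0\le\ell(s)\le1+2|s|$. The *loss of $v$ at $x$* is $\ell(f(x)\,v\cdot x)$. Its expectation is
$$L(v)=\mathbf E[\ell(f(x)\,v\cdot x)]=\mathbf E[\max(1,|v\cdot x|)]-\chi_f\cdot v,\tag{2.1}$$
which is convex in $v$. Since $\ell(s)\ge1$ for $s\le0$,
$$\mathrm{dist}(f,f_v)\le\mathbf{Pr}[f(x)\,v\cdot x\le0]\le L(v).\tag{2.2}$$

## 3. First ingredient: some short vector has small loss.

The goal of this section is the following.

THEOREM 3.1. *For every threshold function $f$ and every $0<\gamma\le1/2$ there is a vector $u$ with $L(u)\le2\gamma$ and $\|u\|\le2^{O(\log(1/\gamma)/\gamma^2)}$.*

We use two lemmas. The first is a form of the Littlewood–Offord and Kolmogorov–Rogozin inequalities [8, 16]. Its proof adapts the familiar bound on the influences of a monotone function.

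LEMMA 3.2. *If $\mathbf{Pr}[|w\cdot x|\le1]\ge\gamma$, then $\sum_i\min(w_i^2,1)\le9/\gamma^2$.*

*Proof.* Let $g(x)=[w\cdot x]_3$, and let $x^{\oplus i}$ be $x$ with bit $i$ flipped. Then
$$\mathbf E[g(x)x_i]=\mathbf E\big[\tfrac12\big(g(x)-g(x^{\oplus i})\big)x_i\big].$$
The quantity averaged on the right is always zero or of the sign of $w_i$. When $|w\cdot x|\le1$, its magnitude is at least $\min(|w_i|,1)$. Hence $|\mathbf E[g(x)x_i]|\ge\gamma\min(|w_i|,1)$. Now square, sum over $i$, and use $\|\chi_g\|^2\le\mathbf E[g^2]\le9$. □

The second is the linear programming step of [13, 14].

LEMMA 3.3. *For every $y\in\mathbb R^k$ and $C>0$ there is $y'\in\mathbb R^k$ such that $\sum_i|y'_i|\le(k+1)!\,C$ and $[y'\cdot z]_C=[y\cdot z]_C$ for all $z\in\{-1,1\}^k$.*

*Proof.* For each $z$, the requirement on $y'$ is one of
$$y'\cdot z\ge C,\qquad y'\cdot z\le-C,\qquad y'\cdot z=y\cdot z\in(-C,C).$$
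These constraints define a polyhedron containing $y$. It contains no line, because the vectors $z$ span $\mathbb R^k$, so it has a vertex $y'$. This vertex solves a nonsingular $k\times k$ system with coefficients $\pm1$ and right-hand sides in $[-C,C]$. The determinant is a nonzero integer, so Cramer's rule gives $|y'_i|\le k!\,C$. □

*Proof.* (Theorem 3.1.) Since $w\cdot x$ never vanishes, we can scale $w$ by a positive number so that
$$\mathbf{Pr}[|w\cdot x|<1]\le\gamma\le\mathbf{Pr}[|w\cdot x|\le1].$$
Write $w\cdot x=h(x)+r(x)$, where $h$ collects the $k$ terms with $|w_i|>1$. By Lemma 3.2,
$$k\le9/\gamma^2\qquad\text{and}\qquad\mathbf E[r(x)^2]\le9/\gamma^2 .$$
Put $K=(k+1)!$ and $C=126K/\gamma^3$. Lemma 3.3 gives a linear form $h'$ with $[h']_C=[h]_C$ on the cube, whose coefficients have absolute sum at most $KC$. (If $k=0$, take $h'=0$.) Define $u$ by $u\cdot x=h'(x)+r(x)$. Then $\|u\|\le KC+3/\gamma$, which is of the required size. It remains to bound the loss of $u$ at each $x$.

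Suppose $|r(x)|\le C/2$. If $|h(x)|<C$, then $u\cdot x=w\cdot x$, so the loss is at most 1, and it is zero unless $|w\cdot x|<1$. Otherwise $h(x)$ and $h'(x)$ are both at least $C$ or both at most $-C$. Then $f(x)\,u\cdot x\ge C/2\ge1$ and the loss is zero.

Suppose $|r(x)|>C/2$. Then $|u\cdot x|\le KC+|r(x)|\le3K|r(x)|$, so the loss is at most
$$1+6K|r(x)|\le7K|r(x)|\le14K\,r(x)^2/C.$$

Taking expectations,
$$L(u)\le\mathbf{Pr}[|w\cdot x|<1]+\frac{14K}{C}\cdot\frac9{\gamma^2}\le2\gamma.\qquad\square$$

## 4. Second ingredient: gradient descent competes with every short vector.

Let $g_v(x)$ equal $\mathrm{sgn}(v\cdot x)$ if $|v\cdot x|>1$, and 0 otherwise. This is the slope of a supporting line to the function $\max(1,|s|)$ at $s=v\cdot x$. So by (2.1), for all $u$ and $v$,
$$L(v)-L(u)\le(\chi_f-\chi_{g_v})\cdot(u-v).\tag{4.1}$$

LEMMA 4.1. *Let $0<\gamma\le1/2$ and $W\ge1$ be such that $T=W^2/\gamma^2$ is an integer. Suppose $v^{(0)}=0$ and, for $0\le t<T$,*
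$$v^{(t+1)}=v^{(t)}+\gamma d^{(t)},\qquad\text{where}\quad\big\|d^{(t)}-(\chi_f-\chi_{g_{v^{(t)}}})\big\|\le4/T.$$
*Then $\bar v=\frac1T\sum_{t<T}v^{(t)}$ satisfies $L(\bar v)\le L(u)+21\gamma$ whenever $\|u\|\le W$.*

*Proof.* Bessel's inequality gives $\|d^{(t)}\|\le2+4/T\le3$, so $\|u-v^{(t)}\|\le W+3\gamma T\le4\gamma T$. By (4.1) and Cauchy–Schwarz,
$$\begin{aligned}L(v^{(t)})-L(u)&\le d^{(t)}\cdot(u-v^{(t)})+16\gamma\\&=\frac{\|u-v^{(t)}\|^2-\|u-v^{(t+1)}\|^2}{2\gamma}+\frac\gamma2\|d^{(t)}\|^2+16\gamma.\end{aligned}$$
Average over $t$. The first term telescopes, and convexity gives
$$L(\bar v)-L(u)\le\frac{W^2}{2\gamma T}+\frac{9\gamma}2+16\gamma=21\gamma.\qquad\square$$

## 5. Proof of the main theorem.

Let $\gamma$ be the largest power of 2 not exceeding $\epsilon/26$. Let $W\ge1$ be the bound on $\|u\|$ in Theorem 3.1, rounded up to a power of 2. Set
$$T=W^2/\gamma^2,\qquad\kappa=\kappa(\epsilon)=1/T,\qquad b=\lceil\log_2((n+1)/\kappa)\rceil .$$
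Then $\kappa$ has the size claimed. Let $m$ be the least power of 2 that is at least $2(n+1)\kappa^{-2}\lceil\log_2(2(n+1)T/\delta)\rceil$.

**Description of $\mathcal A$.**

*Step 0.* Truncate each entry of $\alpha$ to $b$ binary places, obtaining $\alpha'$. Set $v^{(0)}=0$.

*Step 1.* For $t=0,\dots,T-1$, average the vector $g_{v^{(t)}}(x)\,x$ over $m$ fresh uniform points $x$. Truncate the average to $b$ binary places, obtaining $\beta^{(t)}$, and set $v^{(t+1)}=v^{(t)}+\gamma(\alpha'-\beta^{(t)})$.

*Step 2.* Output the weights $\sum_{t<T}v^{(t)}$.

**Correctness.** Apply Hoeffding's bound in each round, conditioned on the earlier rounds. Each coordinate of the average misses its mean by more than $\kappa/\sqrt{n+1}$ with probability at most $\delta/((n+1)T)$. So with probability at least $1-\delta$, every average is within distance $\kappa$ of the corresponding $\chi_{g_{v^{(t)}}}$.

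The two truncations and the error in $\alpha$ contribute at most $\kappa$ each. Hence Lemma 4.1 applies with $d^{(t)}=\alpha'-\beta^{(t)}$. The output represents $f^*=f_{\bar v}$. Taking $u$ from Theorem 3.1 and using (2.2), we get
$$\mathrm{dist}(f,f^*)\le L(\bar v)\le L(u)+21\gamma\le\epsilon.\tag{5.1}$$

**Running time analysis.** As in [14], only the leading bits of each entry of $\alpha$ are read. Each entry of $v^{(t)}$ is a multiple of $\gamma2^{-b}$ of magnitude $O(T)$, so it has $O(\log(n/\kappa))$ bits. Evaluating $g_{v^{(t)}}(x)$ therefore takes $O(n\log(n/\kappa))$ bit operations. To form the averages we count the $+1$'s and the $-1$'s in each coordinate separately. Increments take constant amortized time, and division by $m$ is a shift. The total number of bit operations is
$$O\big(Tmn\log(n/\kappa)\big)\le\mathrm{poly}(1/\kappa)\cdot n^2\cdot\log n\cdot\log(n/\delta).$$
This proves the Main Theorem. □

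## 6. Extension of Theorem 3.1.

Nothing above depends on this section, in which we prove a sharper form of the first ingredient.

THEOREM 6.1. *For every threshold function $f$ and every integer $k\ge2$ there is a vector $u$ with $L(u)\le5\cdot2^{-k}$ and $\|u\|\le k^{40k}$.*

Theorem 1.3 follows by using this in Section 5 with $2^{-k}=\gamma$, since (5.1) needs only $L(u)\le5\gamma$.

The plan is to show that a long vector with many small margins is nearly parallel to an integer vector. We then shorten it by subtracting a multiple of that integer vector, in the spirit of Frank and Tardos [9]. Scaling to a nearly integral vector is also used in [5], and its connection with concentration is central to [17].

**6.1. Concentration and Diophantine approximation.** The next lemma combines dissociated sets, as used by Tao and Vu [18], with a Fourier estimate in the style of Halász [11].

LEMMA 6.2. *Let $k,M\ge1$ be integers. Suppose $\mathbf{Pr}[|v\cdot x|\le1]\ge2^{-k}$ and $\|v\|\ge32M(8kM)^k$. Then we can write $tv=p+r$ with*
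$$1/\|v\|\le t\le1/4,\qquad p\in\mathbb Z^{n+1},\qquad\|r\|\le2\sqrt k/M.$$

*Proof.* Write $\langle y\rangle$ for the Euclidean distance from a number or vector $y$ to the nearest integer point. It obeys the triangle inequality.

First, let $S$ be a maximal set of indices such that $|\sum_{j\in S}a_jv_j|>1$ for all nonzero $a\in\{-1,0,1\}^S$. Once the bits outside $S$ are fixed, at most one setting of the bits in $S$ gives $|v\cdot x|\le1$. Hence $|S|\le k$. By maximality, every $v_i$ is within 1 of some sum $\sum_{j\in S}a_jv_j$ with $a\in\{-1,0,1\}^S$. Thus for all $i$ and all $t\ge0$,
$$\langle tv_i\rangle\le t+\sum_{j\in S}\langle tv_j\rangle.\tag{6.1}$$

Next, suppose $s_1,\dots,s_q\in[0,1/4]$ satisfy $\langle(s_a-s_{a'})v\rangle>\sqrt k$ for all $a\ne a'$. The sum $Z=\sum_a\exp(\mathrm i\pi s_a\,v\cdot x)$ has real part at least $q/2$ when $|v\cdot x|\le1$. Using $|\cos\pi\theta|\le\exp(-4\langle\theta\rangle^2)$, we obtain
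$$2^{-k}q^2/4\le\mathbf E[|Z|^2]=\sum_{a,a'}\prod_j\cos\big(\pi(s_a-s_{a'})v_j\big)\le q+q^2e^{-4k}.$$
As $e^{-4k}\le2^{-k}/8$, this forces $q\le8\cdot2^k$. Fix a maximal such family. Then every $s\in[0,1/4]$ has $\langle(s-s_a)v\rangle\le\sqrt k$ for some $a$.

Finally, cut $\mathbb R/\mathbb Z$ into $4kM$ equal arcs. Give each $\tau\in[0,1/(4M)]$ a label consisting of an index $a$ with $\langle(M\tau-s_a)v\rangle\le\sqrt k$, together with the arcs containing $\tau v_j$ for $j\in S$. There are at most $8(8kM)^k$ labels, and the interval contains more than this many multiples of $1/\|v\|$. Two of these multiples therefore share a label.

Their difference $t$ lies in $[1/\|v\|,1/(4M)]$ and satisfies $\langle Mtv\rangle\le2\sqrt k$. By (6.1), it also satisfies $\langle tv_i\rangle\le1/(2M)$ for every $i$. Let $p$ be an integer point nearest to $tv$, and put $r=tv-p$. All entries of $Mr$ lie in $[-1/2,1/2]$, so
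$$\|Mr\|=\langle Mr\rangle=\langle Mtv\rangle\le2\sqrt k.\qquad\square$$

**6.2. Proof of Theorem 6.1.** Put $\gamma=2^{-k}$ and $W=k^{40k}$. We claim that whenever $R=\|u\|\ge W$, there is a vector $u'$ with
$$\|u'\|\le3R/4\qquad\text{and}\qquad L(u')\le\max(L(u),4\gamma)+1/R.\tag{6.2}$$
Granting this, start from a multiple of $w$ large enough to have zero loss, and apply (6.2) until the length drops below $W$. The lengths fall geometrically, so the terms $1/R$ sum to at most $4/W\le\gamma$. The final vector has $L\le5\gamma$, as required. To prove the claim, let $v=u/2$.

*Case 1: $\mathbf{Pr}[|v\cdot x|\le1]<\gamma$.* Where $|v\cdot x|>1$, the loss of $v$ is half that of $u$. Elsewhere it is at most 2. So $L(v)\le L(u)/2+2\gamma\le\max(L(u),4\gamma)$, and we take $u'=v$.

*Case 2: $\mathbf{Pr}[|v\cdot x|\le1]\ge\gamma$.* Write $R=e^{ky}$, so that $y\ge40\ln k>27$, and let $M=\lceil32k\sqrt y\,\rceil$. Then $(8kM)^2\le264^2k^4y\le e^y$, and hence
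$$64M(8kM)^k\le(8kM)^{2k}\le R.$$
So Lemma 6.2 applies, giving $tv=p+r$ with $\|r\|\le1/(16\sqrt{\ln R})$. Take
$$u'=u-p/t=v+r/t.$$
Since $1/t\le\|v\|$, we have $\|u'\|\le(1+\|r\|)\|v\|\le3R/4$. Also
$$t\,u\cdot x=2\,p\cdot x+2\,r\cdot x,\qquad t\,u'\cdot x=p\cdot x+2\,r\cdot x.$$
Suppose $|r\cdot x|\le1/4$. If the integer $p\cdot x$ is zero, then $u'\cdot x=u\cdot x$. If it is nonzero, then $u'\cdot x$ and $u\cdot x$ have the same sign and $1\le|u'\cdot x|\le|u\cdot x|$. Either way, the loss at $x$ does not increase.

By Hoeffding's bound, the remaining points have probability at most $2R^{-8}$. The loss there is at most $1+2|u'\cdot x|$, so by Cauchy–Schwarz they contribute at most $(1+2R)\sqrt2\,R^{-4}\le1/R$ to $L(u')$. This proves (6.2). □

**6.3. A robust Chow's Theorem.** Although our algorithm did not need it, a robust form of Chow's Theorem follows at once.

COROLLARY 6.3. *Let $f$ be a threshold function and let $g:\{-1,1\}^n\to[-1,1]$. For every integer $k\ge2$,*
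$$\mathbf E[|f-g|]\le k^{40k}\,\|\chi_f-\chi_g\|+10\cdot2^{-k}.$$

*Proof.* Extend $g$ to an odd function as in Section 2.1, and take $u$ from Theorem 6.1. Multiply the inequality $1\le s+\ell(s)$, at $s=f(x)\,u\cdot x$, by $|f(x)-g(x)|$. Since $|f-g|\,f=f-g$ and $|f-g|\le2$, taking expectations gives $\mathbf E[|f-g|]\le u\cdot(\chi_f-\chi_g)+2L(u)$. Now apply Cauchy–Schwarz. □

If $\|\chi_f-\chi_g\|\le\Delta$ with $\Delta$ small, choosing the largest $k$ with $k^{40k}\le\Delta^{-1/2}$ yields
$$\mathbf E[|f-g|]\le2^{-\Omega(\log(1/\Delta)/\log\log(1/\Delta))}.$$
The best earlier bound we know of is $2^{-\Omega(\log^{1/3}(1/\Delta))}$ [3, Theorem 7]. By the lower bound in [3, Section 7.2], our exponent is best possible up to a constant factor.

**6.4. Application to learning theory.** In the 1-RFA model [1], a learner sees the label and one chosen bit of each uniform example. By Hoeffding's bound, $O(n^2\kappa^{-2}\log(n/\delta))$ such examples determine $\chi_f$ to within $\kappa$ with probability at least $1-\delta/2$. Theorem 1.3 therefore gives a proper learning algorithm for threshold functions in this model, using $(1/\epsilon)^{O(\log\log(4/\epsilon))}\cdot n^2\log n\log(n/\delta)$ bit operations.
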